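\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\xx}{\mv{x}}
\newcommand{\yy}{\mv{y}}
\newcommand{\zz}{\mv{z}}
\newcommand{\ww}{\mv{w}}
\newcommand{\qq}{\mv{q}}
\newcommand{\XX}{\mv{X}}
\newcommand{\YY}{\mv{Y}}
\newcommand{\TT}{\mv{T}}
\newcommand{\LL}{\mv{\Lambda}}
\newcommand{\tth}{\mv{\theta}}

\title[Efficiency of self-structuring importance samplers]{A Short Proof of
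Logarithmic Efficiency for Self-structuring Importance Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, elementary proof that the self-structuring
Importance Sampling (IS) scheme of Deo and Murthy is logarithmically
efficient. The existing proof computes the decay rates of the tail
probability and of the second moment by large deviations methods. We compute
neither rate. We show directly that, for any $\varepsilon\in(0,1)$ and all
large thresholds, the estimator is almost surely at most the
$(1-\varepsilon)$-th power of the probability it estimates. One argument
covers both transformations in the scheme and moments of every order. The
original proof relies on three conditions which are missing from the printed
statement of the theorem. We make them explicit, and show by examples that
the theorem is false if any one of them is left out.
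\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Risk and reliability requirements are often expressed through the probability
$p_u:=P(L(\XX)\geq u)$ that a loss $L$, driven by a random vector $\XX$,
reaches a high level $u$. Plain Monte Carlo needs on the order of $1/p_u$
samples to estimate this probability to a fixed relative accuracy. Importance
Sampling (IS) can do far better. An unbiased estimator with second moment
$p_u^{2-o(1)}$ needs only $p_u^{-o(1)}$ samples, and is called
\textit{logarithmically efficient} \citep[see][Chapter VI]{AG}.

Such estimators are usually designed for one model at a time. \citet{DM}
found that a fixed coordinate-wise stretching of $\XX$ is logarithmically
efficient across a large nonparametric class of distributions and losses,
including losses defined by linear programs and by ReLU networks. This
result, their Theorem 5.1, is the subject of the present paper. (We follow
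the numbering of the arXiv version which treats two transformations. Their
separate Theorem 5.3, on tails heavier than Weibull type, is not considered
here.)

\subsection{The existing approach and its difficulties}
The proof in \citet{DM} has three stages. Stage (i) establishes a large
deviations principle for a standardized version of $\XX$. Stage (ii) extracts
the decay rate of $p_u$, using Kuratowski convergence of the level sets of
rescaled losses. Stage (iii) writes the second moment as an exponential
integral and applies a general form of Varadhan's lemma. Ten lemmas in their
Appendix A support this plan. One of them, a global lower bound needed for
Varadhan's lemma, has a five-step proof in Appendix D.1, and the second
transformation calls for further estimates in Appendix E.

We are not aware of a different proof. The analysis of Value-at-Risk and
Conditional Value-at-Risk in \citet{DM21} invokes the same lemmas. General
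efficiency criteria, such as those of \citet{GT}, take a joint large
deviations principle for the likelihood ratio and the observable as an input.

\subsection{The proposed approach and main contributions}
We compare the IS weight with $p_u$ one sample at a time. Suppose that a point
$\xx$ is stretched to a point $\zz$ with $L(\zz)\geq u$, and let $h$ be the
value of the standardized density at $\zz$. We prove that
\begin{equation}
  \text{weight of the sample}\ \leq\ h^{1-o(1)}
  \qquad\text{and}\qquad p_u\ \geq\ h^{1+o(1)}.
  \label{eq:plan}
\end{equation}
The first inequality holds because $\xx$ is much less extreme than $\zz$. The
second holds because, in standardized coordinates, the target set contains a
unit cube on which the density is at least $h^{1+o(1)}$. Errors are measured
on the scale of the point $\zz$, and not on a scale fixed by $u$. As a result,
points deep inside the target set need no truncation or integrability
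argument. The contributions are as follows.

\smallskip\noindent
\textbf{1) An elementary proof:} The argument uses no large deviations
principle, no tail asymptotic, no set convergence and no form of Varadhan's
lemma. Beyond calculus, it quotes only one basic fact about slowly varying
functions. The two transformations are treated together.

\smallskip\noindent
\textbf{2) A stronger conclusion:} The estimator is almost surely at most
$p_u^{1-o(1)}$ (Theorem \ref{thm:main}). It is therefore logarithmically
efficient of every order, in the sense of \citet{LBTG}.

\smallskip\noindent
\textbf{3) A corrected statement:} Taken literally, Theorem 5.1 of \citet{DM}
is false. Its proof uses that a tuning parameter diverges, that a limiting
loss is positive somewhere, and that the hazard rates are regular on bounded
intervals. The first condition is announced elsewhere in that paper, and the
second follows from its hypotheses when the loss is nonnegative. The third is
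used without being assumed. Our theorem lists all three, and Section
\ref{sec:examples} shows that none can be deleted.

\smallskip
Several ingredients come from earlier work. Proving efficiency by bounding the
likelihood ratio on the whole target set is a classical device
\citep[see][]{Siegmund,JS}, as is bounding a probability from below by the
mass of a small cube. The tail model builds on \citet{deValk}. From \citet{DM}
we take the factorization of the weight in standardized coordinates, the
limiting loss $G$ of Appendix \ref{app:main}, and the idea of showing that
$\xx$ is negligible by examining its coordinate of largest cumulative hazard.
Everything we need about these is proved below. What is new is the pointwise
comparison \eqref{eq:plan}, which replaces all three stages.

Sections \ref{sec:problem} and \ref{sec:model} describe the sampler and the
tail model. Section \ref{sec:VR} states the main result and the two estimates
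behind it, and Section \ref{sec:examples} examines the hypotheses. Proofs are
collected in the appendix.

\section{The estimation problem and the IS procedure}
\label{sec:problem}
Boldface symbols denote vectors, and products and powers of vectors are taken
coordinate by coordinate. We write $\|\xx\|:=\max_i|x_i|$,
$\R^d_+:=[0,\infty)^d$ and $\R^d_{++}:=(0,\infty)^d$.

\subsection{The class of losses}
Throughout, $\XX$ is a random vector in $\R^d$ with density $f_{\XX}$, and
$L:\R^d\to\R$ is measurable. The following requirements are contained in
Assumption 2.1 of \citet{DM}.

\begin{assumption}
\label{as:L}
a) For all large $u$, every $\xx$ in the support of $\XX$ with $L(\xx)\geq u$
lies in $\R^d_+$.

\noindent b) There are $\rho>0$ and $L^*:\R^d_+\to\R$ such that
$n^{-\rho}L(n\xx_n)\to L^*(\xx)$ whenever $\xx_n\to\xx$ in $\R^d_+$.
\end{assumption}

\subsection{The self-structuring sampler}
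Fix a tuning parameter $l\in(1,u)$. The two maps
$\xx\mapsto\xx(u/l)^{\mv{\kappa}(\xx)}$ of \citet{DM} can be put in the common
form
\[
  T_i(\xx):=x_i\,r_i(\xx),\qquad r_i(\xx):=(1+|x_i|)^{k(\xx)},
  \qquad i=1,\ldots,d.
\]
Their choices $\mv{\kappa}^{(1)}$ and $\mv{\kappa}^{(2)}$ correspond,
respectively, to
\begin{equation}
  k^{(1)}(\xx):=\frac{\log(u/l)}{\rho\log(1+\|\xx\|)}
  \qquad\text{and}\qquad
  k^{(2)}(\xx):=\frac{\log(u/l)}{\log l}.
  \label{eq:k}
\end{equation}
With $J$ the Jacobian determinant of $\TT=(T_1,\ldots,T_d)$, one replication
of the estimator is
\[
  \zeta(u):=W_u(\XX)\,\mathbb{I}\big(L(\TT(\XX))\geq u\big),
  \qquad\text{where}\quad
  W_u(\xx):=\frac{f_{\XX}(\TT(\xx))}{f_{\XX}(\xx)}\,J(\xx).
\]
Its second moment is denoted by $M_{2,u}$. Let $D$ be the set of points of
$\R^d_{++}$ with a unique largest coordinate. It differs from $\R^d_+$ by a
null set.

\begin{lemma}
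\label{lem:T}
For either choice in \eqref{eq:k}, $\TT$ is a diffeomorphism of $D$ onto
itself, and on $D$,
\[
  1\leq r_i(\xx)\leq(1+\|\xx\|)^{k(\xx)}=\frac{\|\TT(\xx)\|}{\|\xx\|},
  \qquad 1\leq J(\xx)\leq\prod_{i=1}^d r_i(\xx)^2 .
\]
\end{lemma}

The map $\TT$ commutes with sign changes of the coordinates, so it acts in the
same way on every orthant. In particular, preimages of null sets are null, and
changing the version of $f_{\XX}$ leaves $\zeta(u)$ almost surely unchanged.

\section{The tail model}
\label{sec:model}

\subsection{Preliminaries on regular variation}
A measurable, eventually positive function $g$ is \textit{regularly varying}
with index $\alpha$ if $g(cx)/g(x)\to c^\alpha$ as $x\to\infty$, for each
$c>0$. It is \textit{slowly varying} if $\alpha=0$. The one fact we quote is
that a slowly varying $g$ satisfies $\log g(x)/\log x\to0$
\citep[Proposition 1.3.6]{BGT}. For index $\alpha$, it follows that
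\begin{equation}
  \log g(x)/\log x\to\alpha\qquad\text{as }x\to\infty.
  \label{eq:RV}
\end{equation}

\subsection{Assumptions on the distribution of $\XX$}
Let $\Lambda_i(x):=-\log P(X_i>x)$ be the cumulative hazard of $X_i$, and let
$\lambda_i:=\Lambda_i'$ be its hazard rate. Put
$\Lambda_{\min}:=\min_i\Lambda_i$,
$\LL(\xx):=(\Lambda_1(x_1),\ldots,\Lambda_d(x_d))$ and $\YY:=\LL(\XX)$. The
next two assumptions follow at once from Assumptions 3.1, 3.2 and 5.1 of
\citet{DM}.

\begin{assumption}
\label{as:marg}
Each $\Lambda_i$ is regularly varying with an index $\alpha_i\in(0,\infty)$,
and is convex or concave on some half-line $[x_0,\infty)$. Accordingly, we
take $\lambda_i$ to be monotone on $(x_0,\infty)$.
\end{assumption}

\begin{assumption}
\label{as:joint}
The vector $\YY$ has a density $f_{\YY}$, and there is $I:\R^d_+\to\R_+$ such
that $-n^{-1}\log f_{\YY}(n\yy_n)\to I(\yy)$ whenever
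$\yy_n\to\yy\neq\mv{0}$ in $\R^d_+$.
\end{assumption}

The relative heaviness of the marginal tails is described by the following
limit, when it exists:
\[
  \qq^*:=\lim_{t\to\infty}\frac{\qq(t)}{\|\qq(t)\|},
  \qquad\text{where } q_i(t):=\inf\{x:\Lambda_i(x)\geq t\}.
\]
Since $\Lambda_i$ is continuous, $\Lambda_i(q_i(t))=t$ for $t>0$.

\begin{lemma}
\label{lem:basic}
Under Assumptions \ref{as:L}, \ref{as:marg} and \ref{as:joint}, the following
hold.
\begin{itemize}
\item[a)] The limits defining $L^*$ and $I$ persist when $n$ is replaced by
any real sequence $t_n\to\infty$. For $c>0$, we have
$L^*(c\xx)=c^\rho L^*(\xx)$ and, if $\yy\neq\mv{0}$, $I(c\yy)=cI(\yy)$. In
particular, $L^*(\mv{0})=0$.
\item[b)] Each $Y_i$ is standard exponential, and we may take
\begin{equation}
  f_{\XX}(\xx)=f_{\YY}(\LL(\xx))\prod_{i=1}^d\lambda_i(x_i).
  \label{eq:density}
\end{equation}
\end{itemize}
\end{lemma}

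The assumptions so far place no restriction on $\lambda_i$ over bounded
intervals. When $d\geq2$, however, a sample can reach the target set while one
of its coordinates stays small, and the hazard rate of that coordinate is a
factor in the denominator of $W_u$. The following doubling condition controls
this factor.

\begin{assumption}
\label{as:doubling}
For each $i$ and each $b<\infty$, there is a constant $C_b$ such that
$\lambda_i(z)\leq C_b\lambda_i(x)$ whenever $0<x\leq b$ and $x\leq z\leq2x$.
\end{assumption}

This holds, for instance, if each marginal density is positive and continuous
on $(0,\infty)$ and lies between two positive multiples of some power
$x^\beta$ as $x\downarrow0$. It thus holds for the usual forms of all the
families in Table 2 of \citet{DM}, such as the normal, logistic, gamma and
Weibull distributions.

\begin{lemma}
\label{lem:hazard}
Under Assumption \ref{as:marg}, there are $C\geq1$ and $K\geq0$ such that, for
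every $i$ and all large $x$,
\[
  \lambda_i(x)>0\qquad\text{and}\qquad
  \lambda_i(z)\leq C(z/x)^K\lambda_i(x)\quad\text{for all }z\geq x.
\]
If Assumption \ref{as:doubling} also holds, $C$ and $K$ can be chosen so that
this is true for all $x>0$.
\end{lemma}

\section{Variance reduction through a pointwise bound}
\label{sec:VR}

\subsection{Logarithmic efficiency}
Our main result is the following.

\begin{theorem}[Logarithmic efficiency]
\label{thm:main}
Let Assumptions \ref{as:L}, \ref{as:marg} and \ref{as:joint} hold, and let
$\qq^*$ exist. Let $\TT$ be given by either choice in \eqref{eq:k}, with
$l=l(u)$ slowly varying. Suppose that
\begin{itemize}
\item[(i)] $l(u)\to\infty$;
\item[(ii)] $L^*(\qq^*\xx)>0$ for some $\xx\in\R^d_+$; and
\item[(iii)] Assumption \ref{as:doubling} holds, or $d=1$.
\end{itemize}
Then for every $\varepsilon\in(0,1)$ and all sufficiently large $u$,
\begin{equation}
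  E[\zeta(u)]=p_u>0\qquad\text{and}\qquad
  \zeta(u)\leq p_u^{1-\varepsilon}\quad\text{almost surely}.
  \label{eq:pathwise}
\end{equation}
Consequently $\log E[\zeta(u)^s]/\log p_u^s\to1$ for every $s\geq1$. In
particular,
\[
  \lim_{u\to\infty}\frac{\log M_{2,u}}{\log p_u^2}=1.
\]
\end{theorem}

\subsection{The two estimates behind Theorem \ref{thm:main}}
Propositions \ref{prop:weight} and \ref{prop:prob} below are the precise forms
of the two inequalities in \eqref{eq:plan}. Both are stated under the
hypotheses of Theorem \ref{thm:main}.

\begin{proposition}[Upper bound on the weight]
\label{prop:weight}
Let $u_n\to\infty$ and $\xx_n\in D$. Let $\zz_n:=\TT(\xx_n)$, where $\TT$ is
formed with $u_n$ and $l(u_n)$, and suppose that $L(\zz_n)\geq u_n$. Then
$m_n:=\|\LL(\zz_n)\|\to\infty$, $f_{\XX}(\xx_n)>0$ for all large $n$, and
\[
  \log W_{u_n}(\xx_n)\leq\log f_{\YY}(\LL(\zz_n))+o(m_n).
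\]
\end{proposition}

\begin{proposition}[Lower bound on the probability]
\label{prop:prob}
We have $p_u>0$ for every $u$. Further, let $\zz_n\in\R^d_+$ satisfy
$m_n:=\|\LL(\zz_n)\|\to\infty$ and $\LL(\zz_n)/m_n\to\tth$. Then
$I(\tth)\geq1$, and
\[
  \liminf_{n\to\infty}\frac{1}{m_n}\log P\big(L(\XX)\geq L(\zz_n)\big)
  \geq-I(\tth).
\]
\end{proposition}

Proposition \ref{prop:prob} does not involve the sampler, and Proposition
\ref{prop:weight} uses the loss only through its order of growth. This
separation explains why the sampler need not know the shape of the target set.

\section{The role of conditions (i)--(iii)}
\label{sec:examples}
The printed statement of Theorem 5.1 in \citet{DM} omits (i) and (iii). In
place of (ii), it asks that $L^*(\qq^*\xx)$ not vanish identically. We first
locate the three conditions in the original proof.

Condition (i) is stated in their Section 2.2 and is a hypothesis of their
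Lemma A.5. Condition (ii) is equivalent to finiteness of their rate $I^*$,
which is needed when the two decay rates are divided at the end of the proof.
As for (iii), the proof of their Lemma A.8 bounds
$\lambda_i(T_i(\xx))/\lambda_i(x_i)$ by a power of $u/l$ over the entire
orthant. It appeals to eventual monotonicity and Potter's bounds, which apply
only to large arguments. When $d\geq2$, such a bound for a single $u$ with
$(u/l)^{1/\rho}\geq2$ already implies Assumption \ref{as:doubling}. Indeed,
for $k=k^{(1)}$ and fixed $x_i>0$, the factor $r_i(\xx)$ takes every value in
$(1,(u/l)^{1/\rho}]$ as $\|\xx\|$ ranges over $[x_i,\infty)$.

Thus Theorem \ref{thm:main} assumes nothing beyond what the original proof
uses. Each example below satisfies all the printed hypotheses and two of
(i)--(iii), and efficiency fails for both transformations. We write
$\zz=\TT(\xx)$. Since $J\geq1$,
\begin{equation}
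  M_{2,u}\geq\int_R\frac{f_{\XX}(\zz)^2}{f_{\XX}(\xx)}\,d\xx
  \label{eq:M2lower}
\end{equation}
for any measurable $R\subseteq\R^d_+$ on which $L(\zz)\geq u$ and
$f_{\XX}>0$ almost everywhere.

\begin{example}[Failure without (i)]
Let $g$ be smooth with compact support in $(0,\infty)$, with $g(3)=1$, $|g|<1$
elsewhere, and $\int_0^\infty g(x)e^{-x}dx=0$. Take $L(\xx)=x_1+x_2$,
$l\equiv2$ and
\[
  f_{\XX}(\xx)=e^{-x_1-x_2}\big(1-g(x_1)g(x_2)\big),\qquad\xx\in\R^2_+.
\]
The marginals are standard exponential, and $I(\yy)=y_1+y_2$. Fix $u>3$ and
let $R=[2,4]^2$. On $R$ we have $\|\zz\|\geq\|\xx\|u/2\geq u$, so that
$L(\zz)\geq u$ and $f_{\XX}(\zz)$ is bounded away from zero. On the other
hand, $f_{\XX}(\xx)=O(\|\xx-(3,3)\|^2)$. Hence \eqref{eq:M2lower} gives
$M_{2,u}=\infty$. \hfill$\Box$
\end{example}

\begin{example}[Failure without (ii)]
Let $X_1,X_2,X_3$ be independent and positive, with
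$\Lambda_1(x)=\Lambda_2(x)=x$ and $\Lambda_3(x)=x^4$. Let $l\to\infty$ be
slowly varying. Put $S:=\{\xx\in\R^3_+:x_2\leq e^{-x_1},\ x_3\leq1\}$, and
define $L(\xx)=\sqrt{x_1}$ on $S$ and $L(\xx)=x_3-x_2$ elsewhere. Then
$\rho=1$, $L^*(\xx)=x_3-x_2$ and $\qq^*=(1,1,0)$. So $L^*(\qq^*\xx)=-x_2$ does
not vanish identically.

The part $B:=S\cap\{x_1\geq u^2\}$ of the target set has probability
$e^{-2u^2+O(1)}$, and the rest has probability at most $e^{-u^4}$. Hence
$\log p_u^2=-4u^2+O(1)$. The event $\TT(\XX)\in B$ forces $X_2\leq e^{-u^2}$.
By a change of variables and the Cauchy--Schwarz inequality,
\[
  P(\XX\in B)^2=\big(E[\zeta(u)\,\mathbb{I}(\TT(\XX)\in B)]\big)^2
  \leq M_{2,u}\,e^{-u^2}.
\]
Therefore $\limsup_{u\to\infty}\log M_{2,u}/\log p_u^2\leq3/4$. \hfill$\Box$
\end{example}

\begin{example}[Failure without (iii)]
Let $X_1,X_2$ be independent and positive, with $\lambda_1(x)=1$ and
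$\lambda_2(x)=\exp(-e^{1/x})$. Both $\Lambda_i$ are convex and regularly
varying with index $1$, $f_{\YY}(\yy)=e^{-y_1-y_2}$, and $\qq^*=(1/e,1)$. Take
$L(\xx)=x_1+x_2$ and any slowly varying $l\to\infty$.

Let $R=[l,l+1]\times(0,1/4)$, and fix $u$ so large that $k\geq1$ on $R$. On
$R$ we have $z_1\geq u$ and $z_2\geq x_2(1+x_2)$. The latter gives
$1/z_2\leq1/x_2-4/5$, and so
\[
  \frac{\lambda_2(z_2)^2}{\lambda_2(x_2)}
  \geq\exp\big((1-2e^{-4/5})\,e^{1/x_2}\big).
\]
As $2e^{-4/5}<1$, this is not integrable at $x_2=0$. The other factors of the
integrand in \eqref{eq:M2lower} are bounded away from zero on $R$. Thus
$M_{2,u}=\infty$ for all large $u$, although $f_{\XX}$ is smooth and positive
on $\R^2_{++}$. \hfill$\Box$
\end{example}

\appendix
\bigskip
\noindent Appendix \ref{app:main} proves Propositions
\ref{prop:weight}--\ref{prop:prob} and Theorem \ref{thm:main}. Appendix
\ref{app:tech} verifies the three elementary lemmas of Sections
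\ref{sec:problem}--\ref{sec:model}.

\section{Proofs of the main results}
\label{app:main}
Lemma \ref{lem:basic}a is used throughout without further mention.

\subsection{Proof of Proposition \ref{prop:weight}}
We suppress the index $n$. All limits are as $n\to\infty$.

\smallskip\noindent
\textbf{Step 1 - Both $\zz$ and $\xx$ are large:} There is $c>0$ such that
$\|\zz\|\geq cu^{1/\rho}$. Otherwise $\zz/u^{1/\rho}\to\mv{0}$ along a
subsequence, on which $1\leq L(\zz)/u\to L^*(\mv{0})=0$. Since
$m\geq\Lambda_{\min}(\|\zz\|)$, it follows from \eqref{eq:RV} that
\[
  m\to\infty\qquad\text{and}\qquad\log\|\zz\|=o(m).
\]
For $k=k^{(1)}$, we have $\|\zz\|/\|\xx\|=(u/l)^{1/\rho}$, and so
$\|\xx\|\geq cl^{1/\rho}$. For $k=k^{(2)}$, we have
$k+1=\log u/\log l\to\infty$ by \eqref{eq:RV}. Here
$\|\zz\|/\|\xx\|=(1+\|\xx\|)^k$, and so
\[
  \log(1+\|\xx\|)\geq\frac{\log\|\zz\|}{k+1}
  \geq\big(\rho^{-1}+o(1)\big)\log l.
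\]
As $l\to\infty$ and $u/l\to\infty$, we obtain in both cases that
\begin{equation}
  \|\xx\|\to\infty\qquad\text{and}\qquad\|\zz\|/\|\xx\|\to\infty.
  \label{eq:large}
\end{equation}

\noindent
\textbf{Step 2 - The quantity $m':=\|\LL(\xx)\|$ is $o(m)$:} After splitting
the sequence into at most $d$ subsequences, we may suppose that
$m'=\Lambda_i(x_i)$ for a fixed $i$. Then
$\Lambda_i(x_i)\geq\Lambda_{\min}(\|\xx\|)\to\infty$. Hence $x_i\to\infty$,
and \eqref{eq:RV} gives a $\delta>0$ such that
$\log(1+x_i)\geq\delta\log(1+\|\xx\|)$ eventually. Multiplying by $k(\xx)$ and
exponentiating,
\[
  z_i/x_i\geq\big(\|\zz\|/\|\xx\|\big)^\delta\to\infty.
\]
For any fixed $A>1$, we therefore have
$m\geq\Lambda_i(z_i)\geq\Lambda_i(Ax_i)=(A^{\alpha_i}+o(1))m'$ eventually.
Since $A$ is arbitrary, $m'=o(m)$.

\smallskip\noindent
\textbf{Step 3 - Bound the weight:} Every subsequence has a further
subsequence along which the unit vectors $\LL(\xx)/m'$ converge. Along it,
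$\log f_{\YY}(\LL(\xx))/m'$ has a finite limit by Assumption \ref{as:joint}.
Thus $f_{\YY}(\LL(\xx))$ is eventually positive, and
\[
  \log f_{\YY}(\LL(\xx))=O(m')=o(m).
\]
By (iii), Lemma \ref{lem:hazard} eventually applies to every coordinate of
$\xx$; if $d=1$, this is because of \eqref{eq:large}. So $f_{\XX}(\xx)>0$ by
\eqref{eq:density}. Once $\|\xx\|\geq1$, Lemma \ref{lem:T} gives
$1\leq z_j/x_j\leq\|\zz\|$ for all $j$, and $J(\xx)\leq\|\zz\|^{2d}$.
Consequently,
\[
  W_u(\xx)=\frac{f_{\YY}(\LL(\zz))}{f_{\YY}(\LL(\xx))}\,
  J(\xx)\prod_{j=1}^d\frac{\lambda_j(z_j)}{\lambda_j(x_j)}
  \leq f_{\YY}(\LL(\zz))\,e^{o(m)}\,C^d\|\zz\|^{d(K+2)}.
\]
Since $\log\|\zz\|=o(m)$, this is the required bound. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:prob}}
For $\yy\in\R^d_+$, define $G(\yy):=L^*(\qq^*\yy^{1/\mv{\alpha}})$. By
\eqref{eq:RV}, $\log q_i(t)/\log t\to1/\alpha_i$. Hence $q_i^*=0$ unless
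$\alpha_i$ equals $\alpha_*:=\min_j\alpha_j$, and so
\[
  G(c\yy)=c^{\rho/\alpha_*}G(\yy),\qquad c>0.
\]
By (ii), there is $\mv{a}\in\R^d_+\setminus\{\mv{0}\}$ with $G(\mv{a})>0$. In
Steps 1 and 2, $m_n$ may be any sequence tending to infinity.

\smallskip\noindent
\textbf{Step 1 - The loss in standardized coordinates:} We claim that for
$\ww_n\in\R^d_+$,
\begin{equation}
  \LL(\ww_n)/m_n\to\yy\qquad\text{implies}\qquad
  L(\ww_n)/\|\qq(m_n)\|^\rho\to G(\yy).
  \label{eq:G}
\end{equation}
Indeed, $\Lambda_i(cq_i(m_n))/m_n\to c^{\alpha_i}$ for each $c>0$. As
$\Lambda_i$ is nondecreasing, the nonnegative ratio $w_{n,i}/q_i(m_n)$ is
eventually below $c$ if $c^{\alpha_i}>y_i$, and eventually above $c$ if
$c^{\alpha_i}<y_i$. So this ratio tends to $y_i^{1/\alpha_i}$. Thus
$\ww_n/\|\qq(m_n)\|\to\qq^*\yy^{1/\mv{\alpha}}$, and Assumption \ref{as:L}b
gives \eqref{eq:G}.

\smallskip\noindent
\textbf{Step 2 - Unit cubes:} For $\yy\in\R^d_+\setminus\{\mv{0}\}$, let
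\[
  Q_n(\yy):=\big\{\ww\in\R^d:\ \LL(\ww)\in m_n\yy+\LL(\mv{0})+(0,1)^d\big\}
  \subseteq\R^d_{++}.
\]
The probability that $\XX\in Q_n(\yy)$ is the integral of $f_{\YY}$ over a
cube of volume one. Any points chosen from these cubes converge to $\yy$ after
division by $m_n$. The limits in Assumption \ref{as:joint} and \eqref{eq:G}
hold for every such choice, and hence uniformly. Therefore
\begin{equation}
  \frac{1}{m_n}\log P\big(\XX\in Q_n(\yy)\big)\to-I(\yy)
  \qquad\text{and}\qquad
  \inf_{\ww\in Q_n(\yy)}\frac{L(\ww)}{\|\qq(m_n)\|^\rho}\to G(\yy).
  \label{eq:cube}
\end{equation}
Taking $\yy=\mv{a}$ shows that $p_u>0$ for every $u$.

\smallskip\noindent
\textbf{Step 3 - Choose the cube:} Now let $\zz_n$, $m_n$ and $\tth$ be as in
the statement. Some coordinate $\theta_i$ equals $1$, so
$P(\XX\in Q_n(\tth))\leq P(Y_i>m_n)=e^{-m_n}$. By \eqref{eq:cube},
$I(\tth)\geq1$.

Given $\delta>0$, set $\yy:=(1+\delta)\tth$ if $G(\tth)>0$, and
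$\yy:=\delta\mv{a}$ otherwise. In both cases $G(\yy)>G(\tth)$. Comparing
\eqref{eq:cube} with \eqref{eq:G} applied to $\zz_n$, we see that
$L\geq L(\zz_n)$ on $Q_n(\yy)$ for all large $n$. Hence
\[
  \liminf_{n\to\infty}\frac{1}{m_n}\log P\big(L(\XX)\geq L(\zz_n)\big)
  \geq-I(\yy)\geq-\max\big\{(1+\delta)I(\tth),\ \delta I(\mv{a})\big\}.
\]
Letting $\delta\downarrow0$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
Fix $\varepsilon\in(0,1)$. We claim that for all large $u$,
\begin{equation}
  f_{\XX}(\xx)>0\ \text{ and }\ W_u(\xx)\leq p_u^{1-\varepsilon}
  \qquad\text{for every }\xx\in D\text{ with }L(\TT(\xx))\geq u.
  \label{eq:claim}
\end{equation}
If not, there are $u_n\to\infty$ and points $\xx_n$ which violate
\eqref{eq:claim}. Define $\zz_n$ and $m_n$ as in Proposition
\ref{prop:weight}, and pass to a subsequence along which the unit vectors
$\LL(\zz_n)/m_n$ converge to some $\tth$. By that proposition,
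$f_{\XX}(\xx_n)>0$ eventually. Since $p_{u_n}\geq P(L(\XX)\geq L(\zz_n))$, the
two propositions and Assumption \ref{as:joint} give
\[
  \limsup_{n\to\infty}\frac{\log W_{u_n}(\xx_n)}{m_n}
  \leq-I(\tth)<-(1-\varepsilon)I(\tth)
  \leq\liminf_{n\to\infty}\frac{\log p_{u_n}^{1-\varepsilon}}{m_n}.
\]
This contradicts the choice of $\xx_n$, and proves \eqref{eq:claim}.

As $\TT$ preserves orthants, Assumption \ref{as:L}a shows that, for large $u$,
$\zeta(u)=0$ almost surely on $\{\XX\notin D\}$. So \eqref{eq:claim} yields
the almost sure bound in \eqref{eq:pathwise}. The positivity in
\eqref{eq:claim} and the substitution $\zz=\TT(\xx)$ yield
\[
  E[\zeta(u)]
  =\int_D f_{\XX}(\TT(\xx))\,J(\xx)\,\mathbb{I}\big(L(\TT(\xx))\geq u\big)\,d\xx
  =\int_D f_{\XX}(\zz)\,\mathbb{I}\big(L(\zz)\geq u\big)\,d\zz=p_u.
\]
For $s\geq1$, Jensen's inequality and \eqref{eq:pathwise} now give
$p_u^s\leq E[\zeta(u)^s]\leq p_u^{1+(s-1)(1-\varepsilon)}$. Since $0<p_u\to0$
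and $\varepsilon$ is arbitrary, the stated limits follow. \hfill$\Box$

\begin{remark}[Weaker hypotheses under which the proof applies]
\leavevmode
\begin{itemize}
\item[a)] Slow variation of $l$ was used only through $\log l=o(\log u)$.
\item[b)] The limit $\qq^*$ need not exist, provided (ii) holds for every
limit point of $\qq(t)/\|\qq(t)\|$. One passes to a further subsequence along
which $\qq(m_n)/\|\qq(m_n)\|$ converges.
\item[c)] Assumption \ref{as:doubling} can be replaced by the two consequences
used in Step 3 of the proof of Proposition \ref{prop:weight}: each $\lambda_j$
is positive on $(0,\infty)$, and
$\prod_j\lambda_j(z_j)/\lambda_j(x_j)\leq e^{o(m)}$.
\item[d)] Condition (i) can be relaxed to $\liminf_u l(u)>1$ if Assumption
\ref{as:doubling} holds and $f_{\YY}$ is bounded away from zero on bounded
subsets of $\R^d_+$. Indeed, (i) served only to show that $\|\xx\|\to\infty$.
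Along a subsequence on which $\xx$ is bounded, $1/f_{\YY}(\LL(\xx))$ is
bounded and $\log r_j(\xx)=O(\log u)=o(m)$. Lemmas \ref{lem:T} and
\ref{lem:hazard} then give the same bound on $W_u$.
\end{itemize}
\end{remark}

\section{Proofs of the technical lemmas}
\label{app:tech}

\noindent\textbf{Proof of Lemma \ref{lem:T}.}
Let $D_j$ be the open subset of $D$ on which $x_j$ is the largest coordinate.
On $D_j$, the exponent $k>0$ depends on $x_j$ alone. The coordinate $T_j$
equals $(u/l)^{1/\rho}x_j$ for $k=k^{(1)}$, and $x_j(1+x_j)^k$ with constant
$k$ for $k=k^{(2)}$. Either way, it is an increasing diffeomorphism of
$(0,\infty)$. For fixed $x_j$ and $i\neq j$, the map
$x_i\mapsto x_i(1+x_i)^k$ is an increasing diffeomorphism of $(0,x_j)$ onto
$(0,T_j(\xx))$. So $\TT$ maps $D_j$ diffeomorphically onto itself, and
$1\leq r_i\leq r_j=\|\TT(\xx)\|/\|\xx\|$.

With coordinate $j$ listed first, the Jacobian matrix is triangular. Its
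diagonal entries are $r_i\,(1+kx_i/(1+x_i))$, except that the entry for $j$ is
$r_j$ when $k=k^{(1)}$. The bounds on $J$ follow from
\[
  1\leq1+\frac{kx_i}{1+x_i}\leq1+k\log(1+x_i)=1+\log r_i\leq r_i.
  \qquad\Box
\]

\noindent\textbf{Proof of Lemma \ref{lem:basic}.}
\textbf{a)} It suffices to consider subsequences along which
$N_n:=\lfloor t_n\rfloor$ is strictly increasing. Write $t_n\xx_n=N_n\xx_n'$.
Since $t_n/N_n\to1$, we have $\xx_n'\to\xx$. Apply the assumed limit to the
sequence whose $N_n$-th term is $\xx_n'$ and whose other terms equal $\xx$.
This proves the first claim. Taking $t_n=cn$ gives the homogeneity.

\textbf{b)} The distribution function of $X_i$ is continuous, so $e^{-Y_i}$ is
uniform on $(0,1)$. The event $\{X_i\leq x_i\}$ is contained in
$\{Y_i\leq\Lambda_i(x_i)\}$, and the two have the same probability. Hence
$P(\XX\leq\xx)$ is the integral of $f_{\YY}$ over
$\prod_i[0,\Lambda_i(x_i)]$. Each $\Lambda_i$ is nondecreasing and locally
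absolutely continuous, so we may substitute $y_i=\Lambda_i(w_i)$ in each
coordinate. This gives \eqref{eq:density}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:hazard}.}
Let $x$ be large and $x\leq z\leq2x$. If $\lambda_i$ is eventually
nonincreasing, then $\lambda_i(z)\leq\lambda_i(x)$. If it is eventually
nondecreasing, then
\[
  \lambda_i(z)\leq\frac{\Lambda_i(3x)-\Lambda_i(2x)}{x}
  \qquad\text{and}\qquad
  \lambda_i(x)\geq\frac{\Lambda_i(x)-\Lambda_i(x/2)}{x/2},
\]
and the ratio of the first bound to the second has a finite limit by regular
variation. So there is $C\geq1$ such that $\lambda_i(z)\leq C\lambda_i(x)$ for
all large $x$ and all $z\in[x,2x]$. Under Assumption \ref{as:doubling},
enlarging $C$ extends this to all $x>0$. For general $z\geq x$, apply this
inequality $\lceil\log_2(z/x)\rceil$ times to get the stated bound with
$K=\log_2C$. Finally, $\lambda_i(x)=0$ would force $\lambda_i$ to vanish on
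$[x,\infty)$, which is impossible because $\Lambda_i$ is unbounded.
\hfill$\Box$

\end{document}
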